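\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3.2cm,right=3.2cm,top=2.5cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A note on the limit laws of realized variance when both observation times and jump times are endogenous}
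\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider realized variance based on exit times from a regular grid. The observed process is an It\^o process with continuous positive volatility, plus finite activity jumps at arbitrary stopping times. We determine all laws which the error due to a jump, not starting from the origin, can have in a stable central limit theorem as the mesh tends to zero through all values. For exogenous jumps the law is triangular. When the compensator of the jump times is H\"older continuous of every order below $d$, the possible laws are exactly those for which an explicit entropy is at most $2(1-d)$. Each of them is attained by a Brownian motion plus a counting process. For $d\ge 1/2$, the largest mean of such a law is $\sqrt{d(1-d)}$ grid steps.
\end{abstract}

\section{Introduction}

Realized variance is the basic statistic for high-frequency data, and its error is described by stable central limit theorems. For an It\^o semimartingale observed at equidistant times, \cite{jacod2008} showed that the limit has two components. One is a Brownian martingale. The other is a sum in which each jump is multiplied by the rescaled movement of the continuous part within the same sampling interval. \cite{bibvet2015} treat irregular exogenous observations. Endogenous observations of continuous processes are studied in \cite{fukasawa2010}, \cite{fukros2012} and \cite{lietal2014}, and time-changed L\'evy processes sampled at hitting times in \cite{rostan2011}.

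Our starting point is the theorem of \cite{vetzwi2016}. They observe a process $X$ with deterministic characteristics and finite activity jumps at its exit times from a grid, which we write as $\eps\Z$. For each $t$ they obtain the stable convergence
\begin{equation}\label{vz}
Z^\eps_t=\eps^{-1}\big(RV^\eps_t-[X,X]_t\big)\longrightarrow \sqrt{\frac23}\int_0^t\sigma_u\,dW'_u+2\sum_{S_p\le t}\Delta X_{S_p}\eta_p
\end{equation}
as $\eps\to0$. Here $\sigma$ is the volatility, the $S_p$ are the jump times, $W'$ is an independent Brownian motion and the $\eta_p$ are independent copies of one variable. Its density is given as an integrated series. This is the Green function of Brownian motion on $(-1,1)$, so it equals
\[
h(x)=(1-|x|)^+ .
\]

In the works above, jumps are absent or are governed by a compensator which is deterministic or absolutely continuous with respect to the underlying clock. But if the path of a price decides when it is recorded, it may also decide when the price jumps. Stop orders which are released at a new high are an example. The compensator is then singular, and the path just before a jump is not a typical Brownian path. It is therefore natural to ask: \emph{which laws can take the place of $h$ when the jump times are endogenous too?} We are not aware of earlier work on this question.

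We answer it for finite activity jumps, added to an It\^o process with continuous positive volatility. Convergence means stable convergence of finite-dimensional distributions as $\eps\to0$ through all values, and jumps which start at the origin, the common point of all grids, are excluded. The possible densities are exactly
\[
h_\nu(x)=\nu([x,x+1]),\qquad I(\nu)\le 2,
\]
where $\nu$ is a probability measure on $[0,1]$ and $I$ is the explicit convex functional \eqref{I}. Thus the uniform law on $[-1,1]$ can occur, whereas the uniform law on $[-1/2,1/2]$ cannot. If the compensator is required to be H\"older continuous of every order below $d$, the exact condition becomes $I(\nu)\le2(1-d)$. For $d=1$ only $h$ is left.

The functional $I$ is a rate function of the type introduced by \cite{donvar1975}. It belongs to a Markov process which comes from the decomposition of Brownian motion along its range; see \cite{imhof1985} and \cite{vallois1995}. The principle that an exponential cost per scale decides whether exceptional times exist is familiar from fast and slow points \citep{oretay1974,davis1983,greper1983}. Closest in spirit is \cite{bursch2014}, who study Brownian paths backwards from stopping times and find a sharp criterion for confinement between parabolas. Our compensators are built like the random measures of \cite{kahpey1976}. For a central limit theorem, however, the existence of exceptional times is not enough. We need stopping times at which there is convergence in law along all meshes, jointly with the position relative to the grid and with the error of the continuous part.

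In Section \ref{stand} we fix the notation and explain where the triangular law comes from. The main theorem is stated and discussed in Section \ref{endog}, and Section \ref{app} contains the proofs.

\section{The standard case: Exogenous jumps}\label{stand}

On a filtered space $(\Omega,\F,(\F_t),\P)$ satisfying the usual conditions, let
\begin{equation}\label{model}
X_t=C_t+J_t,\qquad C_t=\int_0^t a_u\,du+\int_0^t\sigma_u\,dW_u .
\end{equation}
Here $W$ is an $(\F_t)$-Brownian motion, $a$ is predictable and locally bounded, and $\sigma$ is adapted, continuous and strictly positive. The process $J$ is adapted, right-continuous and piecewise constant, with $J_0=0$ and finitely many jumps on bounded intervals. Its successive jump times are $S_1,S_2,\dots\in(0,\infty]$, and $S_0=0$.

The sampling scheme is that of \cite{vetzwi2016}. Put $B(x)=[x-\eps,x+\eps]$ if $x\in\eps\Z$, and otherwise let $B(x)$ be the closed grid cell containing $x$. Set $\tau_0=0$ and
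\[
\tau_j=\inf\{t>\tau_{j-1}:X_t\notin B(X_{\tau_{j-1}})\},\qquad RV^\eps_t=\sum_{0<\tau_j\le t}(X_{\tau_j}-X_{\tau_{j-1}})^2 .
\]
Let $\tau^-(t)$ be the last observation time strictly before $t$, and $H^\eps_t=\eps^{-1}(X_{t-}-X_{\tau^-(t)})$. Then $|H^\eps|\le1$, and integration by parts gives
\begin{equation}\label{decomp}
Z^\eps_t=U^\eps_t+2\sum_{S_p\le t}\Delta X_{S_p}H^\eps_{S_p}-\eps\,(H^\eps_{t+})^2,\qquad U^\eps_t=2\int_0^tH^\eps_u\,dC_u .
\end{equation}
So $\eta_p$ is the limit of $H^\eps_{S_p}$.

We separate the role of the grid from that of the path. Throughout we write $\eps=e^{-s}$. Extend $C$ by $C_t=t$ for $t<0$, unless it is given as a two-sided Brownian motion. Look backwards from $t$ until the oscillation of $C$ reaches $\eps$, and record the relative position of $C_t$ in that window:
\[
g_s(t)=\sup\{u<t:\osc(C;[u,t])=e^{-s}\},\qquad y_s(t)=e^{s}\Big(C_t-\min_{[g_s(t),t]}C\Big)\in[0,1].
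\]
Apart from ties, the window contains one grid point, and this is the last observed value. With $\{x\}$ denoting the fractional part, we get
\begin{equation}\label{Psi}
H^\eps_{S_p}=\Psi\big(\{X_{S_p-}/\eps\},\,y_s(S_p)\big),\qquad \Psi(u,y)=u-1_{\{u>y\}} .
\end{equation}
If $u$ is uniform on $[0,1]$, then $\Psi(u,y)$ is uniform on $[y-1,y]$. Hence $\Psi$ maps $\Leb\otimes\nu$ to the law with density $h_\nu(x)=\nu([x,x+1])$.

This explains \eqref{vz} heuristically. For $C=W$ and an independent jump time, the fractional part becomes uniform. So is $y_s(S_p)$, by the gambler's ruin formula, and $h_{\Leb}=h$.

For endogenous jumps we have to consider all scales at once. Put $\xi_s(t)=1$ if the minimum over $[g_s(t),t]$ is attained at $g_s(t)$, and $\xi_s(t)=0$ if the maximum is. For a two-sided Brownian motion and fixed $t$, the process $s\mapsto\xi_s(t)$ is the stationary Markov chain on $\{0,1\}$ which flips at rate one, and
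\begin{equation}\label{yxi}
y_s=\int_s^\infty e^{s-u}\xi_u\,du .
\end{equation}
As $s$ decreases, $(y_s,\xi_s)$ is therefore a Markov process with generator
\begin{equation}\label{gen}
\LL w(y,z)=(z-y)\,\partial_yw(y,z)+w(y,1-z)-w(y,z).
\end{equation}
Precise versions of these facts are proved in Lemma \ref{basic}. A stopping time can select an atypical path of this process, but only if it is not too improbable, since there are about $e^{2s}$ different windows of height $e^{-s}$ to choose from.

\section{The endogenous case: Jumps at arbitrary stopping times}\label{endog}

For $\varphi\in C^1[0,1]$ and a probability measure $\nu$ on $[0,1]$ define
\begin{equation}\label{I}
\begin{split}
V_\varphi(y)&=1-ye^{-\varphi(y)}-(1-y)e^{\varphi(y)}-y(1-y)\varphi'(y),\\
I(\nu)&=\sup_\varphi\int V_\varphi\,d\nu .
\end{split}
\end{equation}
Let $A$ be the compensator of the counting process $\sum_p1_{\{S_p\le t\}}$. For $d\in(0,1]$ we say that (H-$d$) holds if $A$ is almost surely locally H\"older continuous of every order less than $d$. Condition (H-$0$) is void, so it allows arbitrary stopping times.

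We write $Z^\eps\Rightarrow Z$ if the finite-dimensional distributions of $Z^\eps$ converge $\F$-stably, along every sequence $\eps\to0$, to those of a process $Z$ on an extension of the probability space.

\begin{theorem}\label{main}
Let $d\in[0,1]$.
\begin{itemize}
\item[(a)] Let $X$ be as in \eqref{model} and assume (H-$d$). Suppose that
\[
Z^\eps\Rightarrow U+2\sum_{S_p\le\,\cdot}\Delta X_{S_p}\eta_p
\]
for some continuous process $U$ and some random variables $\eta_p$. Then, almost surely on $\Omega_p=\{S_p<\infty,\ X_{S_p-}\ne0\}$, the $\F$-conditional law of $\eta_p$ has a density $h_\nu$, where the possibly random measure $\nu$ satisfies
\begin{equation}\label{crit}
I(\nu)\le2(1-d).
\end{equation}
If $d=1$, or if $A$ is absolutely continuous, this density is $h$.
\item[(b)] Conversely, let $\nu$ be a probability measure on $[0,1]$ which satisfies \eqref{crit}. Then there is a process $X=W+J$ of the form \eqref{model} for which (H-$d$) holds and
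\[
Z^\eps\Rightarrow\sqrt{\frac23}\,W'+2\sum_{S_p\le\,\cdot}\eta_p .
\]
Here $W'$ is a Brownian motion, the $\eta_p$ have density $h_\nu$, and $\F,W',\eta_1,\eta_2,\dots$ are independent. The process $J$ is a counting process with continuous compensator and $\E[J_t]=t$, and almost surely no jump of $X$ starts at the origin.
\end{itemize}
\end{theorem}

A jump contributes $2\Delta X_{S_p}\E[\eta_p|\F]$ to the asymptotic bias of realized variance. The worst case can be computed.

\begin{corollary}\label{bias}
In the situation of Theorem \ref{main}(a), almost surely on $\Omega_p$,
\[
\big|\E[\eta_p|\F]\big|\le\begin{cases}\sqrt{d(1-d)},& d\ge1/2,\\ 1/2,& d\le1/2.\end{cases}
\]
For every $d$, equality holds for one of the processes in Theorem \ref{main}(b).
\end{corollary}

\begin{remark}
\begin{itemize}
\item[(i)] Suppose that $\nu$ has a strictly positive density $f\in C^1[0,1]$, and put $j=y(1-y)f$ and $R=\sqrt{(j')^2+4jf}$. Integrating by parts in \eqref{I} and maximizing pointwise gives
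\[
I(\nu)=1+\int_0^1\Big(j'\log\frac{j'+R}{2(1-y)f}-R\Big)\,dy .
\]
For every $d<1$, all densities in a $C^1$-neighbourhood of $f=1$ are thus admissible. The second moment of $h_\nu$ is $1/12+\int(y-1/2)^2d\nu$. It can be larger than the exogenous value $1/6$, but it can also be smaller.
\item[(ii)] An atom in $(0,1)$ forces $I(\nu)=\infty$, as one sees from functions $\varphi$ which decrease steeply from $1$ to $0$ at the atom. In particular the classical law of a rounding error, the uniform law on $[-1/2,1/2]$ with $\nu=\delta_{1/2}$, is excluded. On the other hand $I(\nu)=1$ for every $\nu$ carried by $\{0,1\}$. So the uniform laws on $[0,1]$ and on $[-1,1]$ are possible exactly for $d\le1/2$. This agrees with jumps at new highs, for which $y_s=1$ and for which the running maximum is the natural compensator.
\item[(iii)] \cite{vetzwi2016} expect \eqref{vz} to extend to random characteristics. For absolutely continuous compensators, part (a) shows that $h$ is the only candidate. By part (b), H\"older continuity of a fixed order below one is not a sufficient substitute.
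\item[(iv)] Part (a) does not assert that a limit exists, and it concerns one jump at a time. It uses all small meshes, and we make no claim about a single sparse sequence $\eps_n$. Jumps of infinite activity are not covered. \qed
\end{itemize}
\end{remark}

\section{Appendix: Proof of Theorem \ref{main}}\label{app}

We write $\nu(f)=\int f\,d\nu$, and likewise for other measures. Fractional parts are regarded as points of the circle $\mathbb T=\R/\Z$. We begin with the facts announced in Section \ref{stand}. Part (iii) belongs to the classical theory of the range process, and we include its short proof.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] $|y_s(t)-y_{s'}(t)|\le|s-s'|$ and $|y_s(t)-y_s(t')|\le2e^s\osc(C;[t,t'])$.
\item[(ii)] For fixed $\eps$, identity \eqref{Psi} holds almost surely on the event where $S_p<\infty$, $g_s(S_p)>S_{p-1}$ and $\{X_{S_p-}/\eps\}\notin\{0,y_s(S_p)\}$.
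\item[(iii)] If $C$ is a two-sided Brownian motion and $t$ is fixed, then $\xi(t)$ is the stationary chain with flip rate one, and \eqref{yxi} holds.
\item[(iv)] $I$ is nonnegative, convex and weakly lower semicontinuous, and it vanishes exactly at $\Leb$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Both $\eps y_s$ and $\eps(1-y_s)$ are nondecreasing in $\eps$. So $\eps y_s$ is Lipschitz in $\eps$ with derivative in $[0,1]$, which gives the first bound. Let $t<t'$ and $o=\osc(C;[t,t'])$. We may assume $o<\eps$, and then $g_s(t)\le g_s(t')<t$. The interval $C([g_s(t'),t'])$ lies in the $o$-neighbourhood of $C([g_s(t),t])$ and has the same length. Their lower end points differ by at most $o$, and so do $C_t$ and $C_{t'}$.

(ii) Immediately after a finite stopping time, $J$ is constant and $C$ takes values on both sides of its starting point. So $X$ almost surely leaves $B(X_{\tau_{j-1}})$ as soon as it reaches an end point. Whenever $X$ is at a grid point, this point is therefore the current observed value. On the given event, the path of $X$ on $[g_s(S_p),S_p)$ is continuous and visits exactly one grid point. It is the one below $X_{S_p-}$ if $\{X_{S_p-}/\eps\}<y_s(S_p)$, and the one above otherwise.

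(iii) Consider the Brownian motion $(C_{t-u}-C_t)_{u\ge0}$. When its range is $r$ and it is at one extremum, it reaches the range $r'>r$ before returning to the other extremum with probability $r/r'$. By the strong Markov property, $\xi$ has independent standard exponential holding times as a function of $\log r$. Its marginals are uniform by symmetry, and the chain is reversible. As a function of $r$, the minimum moves at unit speed while $\xi=1$ and rests otherwise. This is \eqref{yxi}.

(iv) $I$ is a supremum of continuous linear functionals, and $V_0=0$. From $e^x\ge1+x$ we get $V_\varphi\le-(y(1-y)\varphi)'$, with equality to first order in $\varphi$. Thus $I(\Leb)=0$, and $I(\nu)=0$ implies $\nu((y(1-y)\varphi)')=0$ for all $\varphi$. Every polynomial with Lebesgue integral zero is of this form, so $\nu=\Leb$.
\end{proof}

Part (a) rests on a covering argument in the style of \cite{oretay1974}.

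\begin{lemma}\label{cover}
For a polynomial $\varphi$ and $\theta>0$ let
\[
E(\varphi,\theta)=\Big\{t>0:\limsup_{T\to\infty}\frac1T\int_0^TV_\varphi(y_s(t))\,ds>\theta\Big\}.
\]
Almost surely, this set is empty if $\theta>2$, and has Hausdorff dimension at most $1-\theta/2$ otherwise.
\end{lemma}

\begin{proof}
Whether $t$ belongs to the set depends only on the path in an arbitrarily small left neighbourhood of $t$, and not on its parametrization. By localization, Girsanov's theorem and the time change $\int_0^t\sigma_u^2du$, which is locally bi-Lipschitz, we may assume that $C$ is a two-sided Brownian motion.

Let $\chi'=e^\varphi-e^{-\varphi}-(1-y)\varphi'$ and $w(y,z)=\exp(z\varphi(y)+\chi(y))$. Inserting this in \eqref{gen} gives $\LL w=-V_\varphi w$ for both values of $z$. The corresponding Feynman--Kac martingale shows that, for fixed $t$,
\begin{equation}\label{expmom}
\E\Big[\exp\int_0^nV_\varphi(y_s(t))\,ds\Big]\le\frac{\max w}{\min w},\qquad n\in\N .
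\end{equation}
Fix $\kappa>0$ and divide a bounded time interval into cells of length $e^{-(2+\kappa)n}$. By the H\"older continuity of Brownian motion and Lemma \ref{basic}(i), almost surely for large $n$ the integral in \eqref{expmom} varies by at most one over each cell. Call a cell marked if the integral is at least $\theta n-1$ at its left end point. Every point of $E(\varphi,\theta)$ in the interval lies in a marked cell for infinitely many $n$. By \eqref{expmom}, the expected number of marked cells is $O(e^{(2+\kappa-\theta)n})$.

If $\theta>2+\kappa$, there are only finitely many marked cells. If $\theta\le 2$, the sum over all marked cells of the $\alpha$-th powers of their lengths is finite whenever $\alpha>1-\theta/(2+\kappa)$. Let $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Put $\theta_0=2(1-d)$, or $\theta_0=0$ if $A$ is absolutely continuous, and let $\theta>\theta_0$. An increasing function which is H\"older continuous of order $\alpha$ puts no mass on sets of dimension less than $\alpha$. An absolutely continuous one puts no mass on sets of dimension less than one. So Lemma \ref{cover} gives $\int1_{E(\varphi,\theta)}\,dA=0$ in all cases. The set $E(\varphi,\theta)$ is predictable, as $y_s(t)$ is adapted and continuous in $t$. Hence it almost surely contains no $S_p$. We use this for rational $\theta$ and polynomials with rational coefficients. It follows that, almost surely on $\Omega_p$, every limit point $\nu$ of $T^{-1}\int_0^T\delta_{y_s}\,ds$ satisfies $I(\nu)\le\theta_0$, where $y_s=y_s(S_p)$.

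Let $x=X_{S_p-}\ne0$. For $f\in C^1[0,1]$, the function $e^{-s}f(y_s)$ has finite variation on $[0,\infty)$ by Lemma \ref{basic}(i). Integration by parts shows that
\[
\int_0^Te^{2\pi ikxe^s}f(y_s)\,ds,\qquad k\in\Z\setminus\{0\},
\]
is bounded in $T$. Thus every limit point of $T^{-1}\int_0^T\delta_{(\{xe^s\},y_s)}\,ds$ has the form $\Leb\otimes\nu$ with $I(\nu)\le\theta_0$. The closed set $\{u=0\}\cup\{u=y\}$ is null for these measures, and $\Psi$ is continuous outside it. Moreover $g_s(S_p)>S_{p-1}$ for large $s$. By Lemma \ref{basic}(ii) and Fubini's theorem, we conclude that almost surely on $\Omega_p$
\begin{equation}\label{support}
\limsup_{T\to\infty}\frac1T\int_0^Tf\big(H^{e^{-s}}_{S_p}\big)\,ds\le c(f):=\max_{I(\nu)\le\theta_0}\int f\,h_\nu\,dx,\qquad f\in C[-1,1].
\end{equation}

Next, $H^\eps_{S_p}\to\eta_p$ stably on $\{S_p<\infty\}$. Indeed, the processes $U^\eps$ are tight in the space of continuous functions, because $|H^\eps|\le1$. Divide time into cells of length $\delta$, and suppose that $S_p$ is the only jump in its cell. By \eqref{decomp}, the increment of $Z^\eps$ over that cell equals $2\Delta X_{S_p}H^\eps_{S_p}$, up to the increment of $U^\eps$ and a term bounded by $\eps$. The increment of the limit equals $2\Delta X_{S_p}\eta_p$ up to that of $U$. The cell and the jump size are $\F$-measurable, so the claim follows by letting first $\eps\to0$ and then $\delta\to0$.

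For $\Gamma\in\F$ with $\Gamma\subset\Omega_p$, this convergence, \eqref{support} and Fatou's lemma give
\[
\E[1_\Gamma f(\eta_p)]=\lim_{T\to\infty}\E\Big[1_\Gamma\,\frac1T\int_0^Tf\big(H^{e^{-s}}_{S_p}\big)\,ds\Big]\le c(f)\,\P(\Gamma).
\]
So $\E[f(\eta_p)|\F]\le c(f)$ almost surely on $\Omega_p$, simultaneously for a countable dense set of $f$. The laws $h_\nu\,dx$ with $I(\nu)\le\theta_0$ form a compact convex set by Lemma \ref{basic}(iv). The separation theorem shows that the conditional law of $\eta_p$ belongs to it. For $\theta_0=0$ the set consists of $h\,dx$ alone.
\end{proof}

Part (b) takes three steps. We first change the law of the chain $\xi$ so that $y_s$ converges to $\nu$. We then construct a compensator which is carried by times where $\xi$ follows the new law. Finally we prove the joint convergence.

Let $\mathcal S$ be the space of right-continuous step functions $\xi:[0,\infty)\to\{0,1\}$, with canonical filtration $(\G_s)$, and let $\Pi$ be the law of the stationary chain. On $\mathcal S$ we define $y_s$ by \eqref{yxi}, and we put $y^T_s=\int_s^Te^{s-u}\xi_u\,du$ for $s\le T$.

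\begin{lemma}\label{block}
Let $I(\nu)<\theta$ and $j\in\N$. For all large $T$ there is a $\G_T$-measurable $\gamma>0$ with $\Pi(\gamma)=1$ and $\log\gamma$ bounded, such that $1+\Pi(\gamma\log\gamma)\le\theta T$ and
\[
\Big|\Pi\Big(\gamma\,\frac1T\int_0^T(y^T_s)^r\,ds\Big)-\nu(y^r)\Big|\le\frac1j,\qquad r=1,\dots,j .
\]
\end{lemma}

\begin{proof}
For a polynomial $V$ put $\Lambda_T(V)=T^{-1}\log\Pi(\exp\int_0^TV(y^T_s)\,ds)$. Let $w_u(y,z)$ be the expectation of $\exp\int_0^uV$ along the first coordinate of the process with generator $\LL$, started at $(y,z)$. The starting point $y$ enters this coordinate at time $u$ only through the summand $e^{-u}y$. Hence $w$ is continuously differentiable, $|\partial_y\log w_u|\le\|V'\|_\infty$, and $\partial_uw_u=\LL w_u+Vw_u$. With $\varphi_u=\log(w_u(\cdot,1)/w_u(\cdot,0))$ this equation gives
\[
\partial_u\big[y\log w_u(y,1)+(1-y)\log w_u(y,0)\big]=V(y)-V_{\varphi_u}(y).
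\]
Integrating with respect to $\nu$ and $u$, we find $\max\log w_T\ge T(\nu(V)-I(\nu))$. By reversibility of the chain, $e^{T\Lambda_T(V)}=(w_T(0,0)+w_T(0,1))/2$. Therefore
\begin{equation}\label{lower}
\nu(V)-\Lambda_T(V)\le I(\nu)+(1+\|V'\|_\infty)/T .
\end{equation}

For $\alpha\in\R^j$ write $V^\alpha(y)=\sum_{r=1}^j\alpha_ry^r$. Fix $\kappa>0$ and let $\alpha$ maximize $\nu(V^\alpha)-\Lambda_T(V^\alpha)-\kappa|\alpha|^2$. Take $\gamma$ proportional to $\exp\int_0^TV^\alpha(y^T_s)\,ds$. By the first order condition, the vector of the $j$ differences in the statement is $-2\kappa\alpha$. In particular $\alpha$ is bounded uniformly in $T$. By \eqref{lower},
\[
0\le\frac1T\,\Pi(\gamma\log\gamma)=\nu(V^\alpha)-\Lambda_T(V^\alpha)-2\kappa|\alpha|^2\le I(\nu)+O(1/T)-2\kappa|\alpha|^2 .
\]
For large $T$ this gives the entropy bound, and also $|2\kappa\alpha|^2\le2\kappa(I(\nu)+1)$. It remains to choose $\kappa$ small.
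\end{proof}

Lemma \ref{block} controls an average over scales. To get convergence at every scale, we place such blocks at random. From now on $\nu$ is fixed with $I(\nu)\le\theta:=2(1-d)$. A pair $(k,f)\in\Z\times C[0,1]$ is called \emph{centred} if $k\ne0$ or $\nu(f)=0$.

\begin{lemma}\label{glue}
There are a probability measure $Q$ on $\mathcal S$ and nondecreasing constants $K_n$ with the following properties.
\begin{itemize}
\item[(i)] On $\G_n$, $Q$ has a density $D_n\le K_n$ with respect to $\Pi$. Moreover $\sum_ne^{-2n}K_n<\infty$ and $\limsup_nn^{-1}\log K_n\le\theta$.
\item[(ii)] For $m\in\N$, $Y\in L^1(Q)$ and centred $(k,f)$, as $s\to\infty$,
\[
Q\big(Y\exp(2\pi ike^{s-m}y_m)f(y_s)\,\big|\,\G_m\big)\to0\quad\text{in }L^1(Q).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\nu_j=(1-1/j)\nu+\Leb/j$ and $\theta_j=(1-1/j)\theta+1/j$. By Lemma \ref{basic}(iv),
\[
I(\nu_j)<\theta_j\le\min(2-1/j,\ \theta+1/j).
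\]
Apply Lemma \ref{block} to $\nu_j,\theta_j,j$ to obtain $T_j\ge j$ and $\gamma_j$, and set $L_j=T_j+1$. Choose numbers $b_j$ with $b_{j+1}\ge3b_j$ and
\[
b_j^{1/10}\ge\max\big(L_j,\ 1+\|\log\gamma_j\|_\infty\big).
\]
Let $R_j$ be uniform on $[b_j,2b_j]$ and $\Theta_j$ uniform on $[0,L_j]$, all independent. We call these variables the layout. The blocks of type $j$ are those intervals $\Theta_j+[rL_j,(r+1)L_j]$, $r\in\Z$, which are contained in $[R_j,R_{j+1}]$.

Given the layout, let $\xi$ start and evolve as under $\Pi$ outside the blocks. On a block $[c,c+L_j]$ of type $j$, multiply the law of the chain given $\G_c$ by the density
\begin{equation}\label{tilt}
\frac{\gamma_j(\xi_{c+1+\,\cdot})}{2\pi_1(\xi_c,\xi_{c+1})},
\end{equation}
where $\pi_1$ is the transition matrix of the chain at time one. Then $\xi$ on $[c+1,c+L_j]$ has law $\gamma_j\Pi$ and is independent of $\G_c$. On $[c,c+1]$ it is a bridge of the original chain. Let $Q^0$ be the law of $\xi$ after averaging over the layout.

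(i) Let $D'_n$ be the density on $\G_n$ given the layout, and $D^0_n$ the density of $Q^0$. Since $2\pi_1\ge1-e^{-2}>1/e$, the logarithm of \eqref{tilt} is at most $1+\log\gamma_j$. A block which starts before $n$ has $b_j\le n$. So $j\le n^{1/10}$ and $|1+\log\gamma_j|\le n^{1/10}$. Given the layout, the variables $1+\log\gamma_j$ of the at most $n$ blocks completed by time $n$ are independent. Each has mean at most $\theta_jL_j$, so the means add up to at most
\[
\beta_n=\min\Big(2n-n^{9/10},\ \theta n+\inf_j\,(2b_j+n/j)\Big).
\]
By Hoeffding's inequality, their sum exceeds $\beta_n+n^{7/10}$ with probability at most $\exp(-n^{1/5}/2)$. An unfinished block adds at most $n^{1/10}$ to $\log D'_n$. Under the joint law of the layout and $\xi$, the ratio $D^0_n/D'_n$ has mean one, so it exceeds $n^2$ with probability at most $n^{-2}$. By the Borel--Cantelli lemma, the event
\[
\Gamma=\big\{D^0_n\le K\exp(\beta_n+3n^{7/10})\text{ for all }n\big\}
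\]
has positive $Q^0$-probability if $K$ is large. Put $Q=Q^0(\,\cdot\,|\Gamma)$. Then
\[
D_n=\frac{D^0_n\,Q^0(\Gamma|\G_n)}{Q^0(\Gamma)}\le\frac{K\exp(\beta_n+3n^{7/10})}{Q^0(\Gamma)},
\]
and the running maximum $K_n$ of the right hand side has the required properties.

(ii) We may absorb $1_\Gamma$ into $Y$ and approximate it in $L^1(Q^0)$ by bounded variables which depend on finitely many scales. So it suffices to show, for $l\ge m$ and any $\G_l$-measurable variables with $|G_s|\le1$, that
\begin{equation}\label{mix0}
Q^0\big(G_s\exp(2\pi ike^{s-m}y_m)f(y_s)\big)\to0 .
\end{equation}

Let $k=0$. Condition on $\G_l$, on all $R_j$, and on those $\Theta_j$ with $b_j\le l$. The other $\Theta_j$ remain uniform, since their blocks start after $l$. For $s\ge2b_1$, outside an event of probability at most $\sum_{j:\,3b_j\ge s}2b_j^{-9/10}=o(1)$, we have $s\in[R_j+L_j,R_{j+1}-L_j]$ for some $j$. This $j$ is determined by the conditioning and satisfies $2b_{j+1}\ge s$. For large $s$, the point $s$ thus has a uniform position in a block of type $j$. The part of $\xi$ after the end $c'$ of that block contributes at most $e^{s-c'}$ to $y_s$. By Lemma \ref{block}, the conditional expectation of $y_s^r$ is $\nu(y^r)+O(1/j)$ for each fixed $r$. Polynomial approximation gives \eqref{mix0}.

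Let $k\ne0$ and $l'>l$. Condition on the layout and on $\xi$ outside $(l,l')$. For $s>l'$ this fixes $G_sf(y_s)$, and it fixes $e^{-m}y_m$ up to the summand $\zeta=\int_l^{l'}e^{-u}\xi_u\,du$. The conditional law of $\xi$ on $(l,l')$ is absolutely continuous with respect to a bridge of the original chain. Indeed, there is a density up to any end point $c'>l'$ of a block, and the later evolution depends on the past only through $\xi_{c'}$. On the event that $\xi$ flips in $(l,l')$, the flip times have a joint density, and hence $\zeta$ has a density. By the Riemann--Lebesgue lemma and dominated convergence, the upper limit of the modulus of \eqref{mix0} is at most
\[
\|f\|_\infty\,Q^0(\text{no flip in }(l,l')).
\]
The bridge at the start of each block contains a flip with conditional probability at least $1-1/\cosh1$. So the bound tends to zero as $l'\to\infty$.
\end{proof}

Now let $C=W$ be a two-sided Brownian motion with $W_0=0$, and let $N$ be an independent standard Poisson process. For $q\ge0$ put $\WW_q=\sigma(N,\,W_u:u\le q)$, completed.

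\begin{lemma}\label{comp}
There is a continuous increasing process $A$, adapted to the filtration of $W$, with $\E[A_t]=t$, which is locally H\"older continuous of every order less than $d$ and has the following property. For $0\le q<t$, every bounded measurable process $Y$, every centred $(k,f)$ and any $\WW_q$-measurable variables with $|G_s|\le1$,
\begin{equation}\label{mixA}
\E\Big[G_s\int_q^tY_v\exp(2\pi ike^sW_v)f(y_s(v))\,dA_v\Big]\to0\qquad(s\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
We work with the $\sigma$-finite measure $\M=\P\otimes dv$ on $\Omega\times\R$. Let $\HH_m$ be generated by $N$, $g_m(v)$, $\xi_m(v)$ and the backward path $(W_{g_m(v)-u}-W_{g_m(v)})_{u\ge0}$. For fixed $v$, the variable $v-g_m(v)$ is a stopping time of the Brownian motion $(W_{v-u}-W_v)_{u\ge0}$. We use the strong Markov property there, and then the translation invariance of $dv$. It follows that under $\M$ the four objects
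\[
N,\qquad g_m(v),\qquad(W_{g_m(v)-u}-W_{g_m(v)})_{u\ge0},\qquad(W_{v-u}-W_v)_{u\le v-g_m(v)}
\]
have a product law, whose second factor is Lebesgue measure and whose third is Wiener measure. The last object determines $(\xi_s(v))_{s\ge m}$, while $\xi_s(v)$ and $g_s(v)$ are $\HH_m$-measurable for $s\le m$. By Lemma \ref{basic}(iii), for measurable $F\ge0$ on $\mathcal S$,
\begin{equation}\label{cond}
\M\big(F(\xi(v))\,\big|\,\HH_m\big)=\Pi(F|\G_m)(\xi(v)).
\end{equation}
If $G\ge0$ is $\WW_q$-measurable, then $G1_{\{g_m>q\}}$ is $\HH_m$-measurable, because $W_0=0$. The product law also gives
\begin{equation}\label{mass}
\M\big(G1_{\{q<g_m\le t\}}\big)=(t-q)\E[G],\qquad\M\big(F(\xi(v))1_{\{q<g_m\le t\}}\big)=(t-q)\Pi(F).
\end{equation}

\emph{Construction of $A$.} Put $A^n_t=\int_0^tD_n(\xi(v))\,dv$. This process is adapted and has mean $t$. Let $\delta\le1$ and $l=\lfloor\frac12\log(1/\delta)\rfloor$. If $v\in(q,q+\delta]$, then either $q<g_l(v)\le q+\delta$, or $g_m(v)\le q<g_{m+1}(v)$ for some $m\ge l$. In the second case $W$ has not left $[W_q-e^{-m},W_q+e^{-m}]$ during $[q,v]$, so
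\[
\M\big(G1_{\{g_m\le q<g_{m+1}\}}\big)\le e^{-2m}\,\E[G].
\]
We apply \eqref{cond} at the levels $l$ and $m+1$ respectively, using $\Pi(D_n|\G_m)=D_{n\wedge m}\le K_m$. Uniformly in $n$ and $q$, this yields
\[
\E[A^n_{q+\delta}-A^n_q\,|\,\WW_q]\le\varpi(\delta):=\delta K_l+\sum_{m\ge l}e^{-2m}K_{m+1}.
\]
By Lemma \ref{glue}(i), $\varpi(\delta)\to0$ as $\delta\to0$, and $\varpi(\delta)=O(\delta^\alpha)$ for all $\alpha<d$. Writing powers as ordered multiple integrals and conditioning successively, as in Kac's moment formula, we obtain
\begin{equation}\label{kac}
\E[(A^n_{q+\delta}-A^n_q)^r]\le r!\,\delta\,\varpi(\delta)^{r-1},\qquad r\in\N .
\end{equation}
In particular $(A^n_t)_n$ is bounded in $L^2$. By weak compactness and Mazur's lemma, there are convex combinations $\bar A^n$ of $A^n,A^{n+1},\dots$ which converge in $L^2$ and almost surely at all rational times. The limit $A$ is increasing, has mean $t$ and satisfies \eqref{kac}. The case $r=2$ shows that its largest increment over the dyadic cells of a bounded interval tends to zero. So $A$ extends to a continuous adapted process, and $d\bar A^n\to dA$ weakly on bounded intervals, almost surely. H\"older continuity follows from \eqref{kac} and Kolmogorov's criterion.

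\emph{Proof of \eqref{mixA}.} Let $O_m=\{v\in(q,t):\osc(W;[q,v])>e^{-m}\}$. These random open sets increase to $(q,t)$, so we may restrict the integral to $O_m$ for a fixed $m$. On $O_m$ we have $q<g_m(v)\le t$. The bottom of the window,
\[
\underline W_v=W_v-e^{-m}y_m(v)=W_{g_m(v)}-e^{-m}(1-\xi_m(v)),
\]
is continuous in $v$, and it is $\HH_m$-measurable on $\{g_m>q\}$. Write $P_q=(N,(W_u)_{u\le q})$ for the past at time $q$.

Define a finite measure $\rho$ as the law of a triple $(P_q,\underline W_v,y)$ obtained as follows. First $(\omega,v)$ is drawn from $1_{\{q<g_m\le t\}}D_m(\xi(v))\,\M$. Then a path is drawn from $Q(\,\cdot\,|\G_m)(\xi(v))$, and $y=(y_s)_{s\ge0}$ is computed from it. By \eqref{mass}, this path has marginal $(t-q)Q$.

Let $G\ge0$ be bounded and $\WW_q$-measurable. Let $F\ge0$ be bounded and Lipschitz on $\R\times C[0,\infty)$, for a metric of locally uniform convergence. By Lemma \ref{basic}(i), the function $v\mapsto1_{O_m}(v)F(\underline W_v,y(v))$ is lower semicontinuous. Weak convergence and Fatou's lemma give
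\begin{align*}
\E\Big[G\int_{O_m}F(\underline W_v,y(v))\,dA_v\Big]&\le\limsup_n\M\big(G1_{\{q<g_m\le t\}}F(\underline W_v,y(v))D_n(\xi(v))\big)\\
&=\rho(GF).
\end{align*}
For the equality, note that by \eqref{cond} the variables $P_q$, $\underline W_v$ and $(\xi_s)_{s\le n}$ have the same joint law in both constructions when $n\ge m$, and that $(\xi_s)_{s\le n}$ determines $y_s$ up to $e^{s-n}$. Hence the law of $(P_q,\underline W_v,y(v))$ under $1_{O_m}(v)\,dA_v\,d\P$ is dominated by $\rho$.

Apart from $Y_v$, the integrand in \eqref{mixA} is a function of this triple, and so is $G_s$. The restricted expectation therefore equals
\[
\rho\Big(\widetilde Y\,G_s\exp(2\pi ike^s\underline W)\exp(2\pi ike^{s-m}y_m)f(y_s)\Big)
\]
for a bounded $\widetilde Y$ which does not depend on $s$. By approximation in $L^1(\rho)$ and linearity, we may assume $\widetilde Y=Y_1(P_q,\underline W)\,Y_2(y)$ with both factors bounded by one. The modulus is then at most $t-q$ times the $L^1(Q)$-norm in Lemma \ref{glue}(ii), with $Y=Y_2$. This tends to zero.
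\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Put $J_t=N(A_t)$ and $X=W+J$. Let $(\F_t)$ be the usual augmentation of the filtration generated by the two-sided process $W$ and by $J$, and let $\F=\F_\infty$. Since $\F_t\subset\WW_t$, $W$ is an $(\F_t)$-Brownian motion. Given $W$, the process $J$ is Poisson with mean measure $dA$. So $A$ is its compensator, (H-$d$) holds and $\E[J_t]=t$.

Fix a cell $(q,q']$, a real number $\lambda$, a bounded $\F$-measurable $Y$ and $\F_q$-measurable variables with $|G^\eps|\le1$. We prove two limits. The first is
\begin{equation}\label{cellA}
\E\Big[G^\eps Y\Big(e^{i\lambda(U^\eps_{q'}-U^\eps_q)}-e^{-\lambda^2(q'-q)/3}\Big)\Big]\to0 .
\end{equation}
Let $r(x)$ be $x^3-x$ or $x^4-x^2$, and apply It\^o's formula to $r(H^\eps)$ between consecutive observation or jump times in $[0,t]$. At all but at most $3J_t+1$ end points of these pieces, the one-sided limit of $H^\eps$ lies in $\{-1,0,1\}$, where $r$ vanishes. Hence
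\[
\frac12\int_0^tr''(H^\eps_u)\,du=-\eps\int_0^tr'(H^\eps_u)\,dW_u+O\big(\eps^2(1+J_t)\big).
\]
So $\int_0^tH^\eps_u\,du\to0$ and $\int_0^t(H^\eps_u)^2du\to t/6$ in probability. By density in $L^1$, it suffices to prove \eqref{cellA} for
\[
Y=Y_0\exp\Big(i\int_q^\infty\psi\,dW+\frac12\int_q^\infty\psi^2du\Big),
\]
where $Y_0$ is bounded and $\WW_q$-measurable and $\psi$ is a deterministic step function with bounded support. With $\psi^\eps=\psi+2\lambda H^\eps1_{(q,q']}$ we have
\[
\E\Big[G^\eps Y_0\exp\Big(i\int_q^\infty\psi^\eps dW+\frac12\int_q^\infty(\psi^\eps)^2du\Big)\Big]=\E[G^\eps Y_0]=\E[G^\eps Y].
\]
As $\frac12\int_q^\infty((\psi^\eps)^2-\psi^2)\,du\to\lambda^2(q'-q)/3$ boundedly in probability, \eqref{cellA} follows.

For the second limit, suppose that $Y$ vanishes unless the cell contains exactly one jump time $S$. We claim that
\begin{equation}\label{cellB}
\E\Big[G^\eps Y\Big(\Phi\big(\{X_{S-}/\eps\},y_s(S)\big)-(\Leb\otimes\nu)(\Phi)\Big)\Big]\to0
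\end{equation}
for every bounded measurable $\Phi$ on $\mathbb T\times[0,1]$ which is continuous $\Leb\otimes\nu$-almost everywhere. Mecke's formula \citep[Theorem 4.1]{laspen2017}, applied conditionally on $W$, states that
\[
\E\Big[\sum_{q<S_p\le q'}F(S_p,W,J)\Big]=\E\Big[\int_q^{q'}F(v,W,J+1_{[v,\infty)})\,dA_v\Big]
\]
for bounded measurable $F$. Adding a jump at $v>q$ changes neither $G^\eps$ nor $J_q$, and $X_{S-}=W_S+J_q$. For $\Phi(u,y)=e^{2\pi iku}f(y)$ with $(k,f)$ centred, \eqref{cellB} is therefore \eqref{mixA} with
\[
G_s=G^\eps e^{2\pi ikJ_q/\eps},\qquad Y_v=Y(W,J+1_{[v,\infty)}).
\]
These functions and the constants span a dense subspace of the continuous functions. The general case follows by enclosing the real and imaginary parts of $\Phi$ between continuous functions with nearly equal integrals, and applying \eqref{cellB} with $G^\eps=1$ and $|Y|$ to their difference.

Taking for $\Phi$ the indicator of $\{u=0\}\cup\{u=y\}$ shows that the event in Lemma \ref{basic}(ii) exhausts $\{S_p<\infty\}$ in probability as $\eps\to0$. It also shows that $X_{S_p-}\ne0$ almost surely on $\{S_p<\infty\}$. Taking $\Phi=e^{2i\lambda\Psi}$ then gives
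\begin{equation}\label{cellC}
\E\Big[G^\eps Y\Big(e^{2i\lambda H^\eps_S}-\widehat h_\nu(2\lambda)\Big)\Big]\to0,\qquad\widehat h_\nu(\lambda)=\int e^{i\lambda x}h_\nu(x)\,dx .
\end{equation}

Now let $\lambda(\cdot)$ be a left-continuous step function on $(0,t]$. The assertion of the theorem is that
\begin{equation}\label{goal}
\E\Big[Y\exp\Big(i\int_0^t\lambda\,dZ^\eps\Big)\Big]\to\E\Big[Y\exp\Big(-\frac13\int_0^t\lambda^2du\Big)\prod_{S_p\le t}\widehat h_\nu(2\lambda(S_p))\Big]
\end{equation}
for all such $\lambda$ and all bounded $\F$-measurable $Y$. Divide $(0,t]$ into cells $(q_{l-1},q_l]$ of length at most $\delta$, on which $\lambda$ has constant values $\lambda_l$. For a set $\mathcal I$ of indices, let $\Omega_{\mathcal I}$ be the event that the cells in $\mathcal I$ contain one jump each and the others none.

For $l\notin\mathcal I$, let $\Xi^\eps_l$ and $\Xi_l$ be the two terms of the difference in \eqref{cellA}. For $l\in\mathcal I$, let them be the two terms in \eqref{cellC}, multiplied by the indicator that the cell contains exactly one jump. Then $\Xi^\eps_l$ is $\F_{q_l}$-measurable, and
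\[
\E\Big[Y1_{\Omega_{\mathcal I}}\Big(\prod_l\Xi^\eps_l-\prod_l\Xi_l\Big)\Big]=\sum_l\E\Big[\Big(\prod_{j<l}\Xi^\eps_j\Big)\Big(Y1_{\Omega_{\mathcal I}}\prod_{j>l}\Xi_j\Big)(\Xi^\eps_l-\Xi_l)\Big]\to0
\]
by \eqref{cellA} and \eqref{cellC}. Sum over $\mathcal I$. In view of \eqref{decomp}, the result differs from \eqref{goal} in three ways. We have omitted the event that a cell contains two or more jumps, the increments of $U^\eps$ over the $J_t$ cells with a jump, and the Gaussian factors of those cells. Since the $U^\eps$ are tight in the space of continuous functions, all three errors vanish as $\delta\to0$, uniformly in $\eps$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bias}]
If $\nu$ has mean $\mu$, then $h_\nu$ has mean $\mu-1/2\in[-1/2,1/2]$. Constant functions $\varphi$ in \eqref{I} give
\begin{equation}\label{const}
I(\nu)\ge1-2\sqrt{\mu(1-\mu)} .
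\end{equation}
For $d\ge1/2$, condition \eqref{crit} thus implies $\mu(1-\mu)\ge(d-1/2)^2$, which is the same as $(\mu-1/2)^2\le d(1-d)$.

For $d\le1/2$ the bound is attained by $\nu=\delta_1$, since $I(\delta_1)=1$. For $d>1/2$ let $\nu$ be the beta distribution with parameters $\alpha$ and $1/\alpha$, so that $\mu=\alpha^2/(1+\alpha^2)$. Integration by parts gives
\[
\nu(V_\varphi)=\int\Big(1-y\big(e^{-\varphi}+\varphi/\alpha\big)-(1-y)\big(e^\varphi-\alpha\varphi\big)\Big)\,d\nu .
\]
The functions $e^{-\varphi}+\varphi/\alpha$ and $e^\varphi-\alpha\varphi$ are both minimal at the constant $\varphi=\log\alpha$, so \eqref{const} is an equality. Choosing $\alpha$ with $2\alpha/(1+\alpha^2)=2d-1$ gives $I(\nu)=2(1-d)$ and $|\mu-1/2|=\sqrt{d(1-d)}$.
\end{proof}

\end{document}
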